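\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\topo}{\mathcal{T}}
\newcommand{\ann}{\mathcal{A}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\evid}{\mathcal{E}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\f}{\varphi}
\newcommand{\ff}{\psi}
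\newcommand{\Lg}{\mathbf{L}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\Can}{\boldsymbol{M}^{\Lambda}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{\bfseries Completeness on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Evidence that has to be paid for can be modelled in semiring-annotated topological spaces (seats). The main result of Majer, Manoorkar, Poiger and Sedl\'ar on these structures is the strong completeness of five modal logics. Their proof uses three canonical constructions, each with its own truth lemma. In this paper, we prove all five cases, over an arbitrary semiring, with one construction and one truth lemma. We call a formula stable if it can be moved under every modality, and take as states the maximal consistent theories that contain the stable members of a given one. For the two logics with the global modality, we include the monotonicity rule for that modality. The original proof uses this rule although the original axiomatisation omits it, and we show that completeness fails without it.
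\end{abstract}

\section{Introduction}

What an agent can establish depends on \emph{which observations the agent can afford}. A logic of evidence for such an agent has to keep track both of what an observation shows and of what it costs. This article is concerned with how little is needed to prove such logics complete.

The setting is \emph{Topological Evidence Logic} \cite{BaltagEtAl2022}, which treats open sets as evidence and reads $\Box$ as interior, following \cite{McKinseyTarski1944}. Majer, Manoorkar, Poiger and Sedl\'ar \cite{MajerEtAl2026} add a semiring $K$ of resources and record, at each state, which resources suffice for which open sets. They call the resulting structures \emph{seats} and describe them with formulas $\F_a\f$, read as `resource $a$ buys evidence for $\f$'. Their main result is strong completeness for five logics. Three of these are the logics of all seats, of strong bounded seats and of strong uniform bounded seats. The other two are the logics of the last two classes in the language with the global modality $\A$.

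Our contribution is a short common proof of the five cases (Theorem~\ref{thm:main}). It rests on the notion of a \emph{stable} formula, that is, a formula $\theta$ for which $\theta\land\M\f\to\M(\theta\land\f)$ is provable for every modality $\M$ and every $\f$. One correction to the statement is necessary. The postulates for $\A$ listed in \cite{MajerEtAl2026} omit monotonicity, which the proof given there uses. We include this rule and show that the two systems with $\A$ are incomplete without it (Proposition~\ref{prop:mono}). The other three systems are unchanged.

Like the original proof, ours builds a canonical model, but it is simpler in two respects. Firstly, the model has the same definition for every logic, so the seat conditions and the truth lemma are verified once. Secondly, the model is built in one step. No annotation has to be transferred from a larger model to a subspace and then recomputed. The proof uses only Lindenbaum's lemma and elementary modal reasoning, and it applies to semirings of any cardinality. Section~\ref{sec:related} contains a closer comparison and the sources of the ideas we use.

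We proceed as follows. Section~\ref{sec:motivation} explains where stability comes from, and Section~\ref{sec:seats} recalls seats. Section~\ref{sec:logics} defines the logics and contains the entire proof of the main theorem. Section~\ref{sec:global} discusses the correction and applies the proof to further classes of seats. Sections~\ref{sec:related} and~\ref{sec:conclusion} review related work and conclude. The proof of Proposition~\ref{prop:mono} is in Appendix~\ref{app}.

\section{Motivation}\label{sec:motivation}

In this section, we describe informally the obstacle that a completeness proof has to overcome.

A formula $\A\f$ is true everywhere or nowhere. The same holds for $\F_a\f$ in a uniform seat, where costs are independent of the state. Maximal consistent theories will in general disagree about such formulas, so some theories must be left out of the canonical model. This has a price. Write $|\f|$ for the set of remaining theories that contain $\f$. An inclusion $|\f|\subseteq|\ff|$ may now hold although $\f\to\ff$ is unprovable, and a truth lemma is possible only if every modality $\M$ respects it, that is, if $|\M\f|\subseteq|\M\ff|$.

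\emph{Which restrictions are harmless?} Suppose that we keep the theories containing a formula $\theta$. Then $|\f|\subseteq|\theta\land\f|$, so we need $\theta\land\M\f\to\M(\theta\land\f)$ to be provable. In other words, $\theta$ must be stable. It turns out that this is also sufficient, for any number of formulas $\theta$ at once. Hence there is no need to design a restriction for each logic. We impose \emph{all harmless restrictions} that a given theory satisfies. Uniformity and the global modality then call for the same thing, namely that certain formulas and their negations be stable.

\section{Semiring-annotated topological spaces}\label{sec:seats}

In this section, we recall the structures of \cite{MajerEtAl2026}. Throughout, $K=\langle K,\oplus,\odot,\0,\1\rangle$ is an arbitrary semiring, and $ab$ abbreviates $a\odot b$.

\begin{definition}[Seats]
A \emph{$K$-seat} $\langle X,\topo,\ann_K\rangle$ consists of a topological space $\langle X,\topo\rangle$ and a function $\ann_K\colon\topo\times X\to\powset(K)$ such that, at each $x\in X$, the families
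\[\evid_a(x)=\{U\in\topo\mid a\in\ann_K(U,x)\}\qquad(a\in K)\]
are closed under open supersets and satisfy conditions (R1)--(R4) of Table~\ref{tab}.
\end{definition}

Intuitively, $\evid_a(x)$ is the evidence that $a$ buys at $x$. These families determine $\ann_K$, and we work with them directly. In \cite{MajerEtAl2026}, (R2) is required only for $U=V$. This is equivalent, because closure under open supersets puts $U\cup V$ into both $\evid_a(x)$ and $\evid_b(x)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Condition & Axiom\\
\midrule
(R1) & $U\in\evid_a\Rightarrow U\in\evid_{ab}\cap\evid_{ba}$ & $\F_a\f\to\F_{ab}\f\land\F_{ba}\f$\\
(R2) & $U\in\evid_a,\ V\in\evid_b\Rightarrow U\cup V\in\evid_{a\oplus b}$ & $\F_a\f\land\F_b\ff\to\F_{a\oplus b}(\Box\f\lor\Box\ff)$\\
(R3) & $U\in\evid_a,\ V\in\evid_b\Rightarrow U\cap V\in\evid_{ab}$ & $\F_a\f\land\F_b\ff\to\F_{ab}(\f\land\ff)$\\
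(R4) & $X\in\evid_{\0}$ & $\F_{\0}\top$\\
\midrule
(R5) & $U\in\evid_{a\oplus b}\Rightarrow U\in\evid_a\cap\evid_b$ & $\F_{a\oplus b}\f\to\F_a\f\land\F_b\f$\\
(R6) & $X\in\evid_{\1}$ & $\F_{\1}\top$\\
(R7) & $\varnothing\in\evid_{\0}$ & $\F_{\0}\bot$\\
\bottomrule
\end{tabular}
\caption{Conditions on the families $\evid_a=\evid_a(x)$, for all $a,b\in K$ and $U,V\in\topo$, and the matching axioms used in Section~\ref{sec:logics}.}\label{tab}
\end{table}

\begin{definition}[Special seats]
A seat is \emph{strong}, \emph{$\1$-bounded} or \emph{$\0$-bounded} if it satisfies (R5), (R6) or (R7), respectively, at every state. It is \emph{bounded} if it has the last two properties, and \emph{uniform} if none of the families $\evid_a(x)$ depends on $x$.
\end{definition}

\section{Logics and strong completeness}\label{sec:logics}

In this section, we define the five logics and prove them sound and strongly complete together. For background on modal logic, see \cite{BlackburnEtAl2001}.

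\begin{definition}
The language $\mathfrak{L}_K$ is built from a countably infinite set $\Prop$ of variables using $\neg$, $\land$ and the unary \emph{modalities} $\Box$ and $\F_a$ for $a\in K$. The language $\mathfrak{L}_{K\forall}$ has the additional modality $\A$. A \emph{$K$-model} is a $K$-seat with a valuation $\val\colon\Prop\to\powset(X)$. Truth sets are given by $\sem{p}=\val(p)$, the Boolean clauses, and
\begin{align*}
\sem{\Box\f}&=\Int\sem{\f},\\
\sem{\F_a\f}&=\{x\in X\mid U\subseteq\sem{\f}\text{ for some }U\in\evid_a(x)\},\\
\sem{\A\f}&=X\text{ if }\sem{\f}=X,\text{ and }\varnothing\text{ otherwise.}
\end{align*}
For a class $\Cl$ of $K$-seats, $\Delta\models_{\Cl}\f$ means that, in every model over a seat in $\Cl$, each state satisfying all of $\Delta$ satisfies $\f$.
\end{definition}

Since $\evid_a(x)$ is closed under open supersets, we have
\begin{equation}\label{eq:int}
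x\in\sem{\F_a\f}\quad\text{iff}\quad\Int\sem{\f}\in\evid_a(x).
\end{equation}
Below, $\M$ ranges over the modalities of the language in question, and $\pm\f$ stands for either of $\f$ and $\neg\f$.

\begin{definition}[Logics]\label{def:logics}
Each of the following logics contains all instances of its axioms in its language and has, for every $\M$, the \emph{monotonicity rule}: from $\f\to\ff$ infer $\M\f\to\M\ff$.
\begin{itemize}
\item $\mathbf{S4}_K$ has the axioms and rules of $\mathbf{S4}$ for $\Box$, the axioms (R1)--(R4), and
\begin{equation}\label{ax:FBox}
\F_a\f\to\F_a\Box\f.
\end{equation}
\item $\mathbf{S4sb}_K$ adds the axioms (R5)--(R7) to $\mathbf{S4}_K$.
\item $\mathbf{S4sub}_K$ adds to $\mathbf{S4sb}_K$ the axioms
\begin{equation}\label{ax:u}
\theta\to\Box\theta,\qquad\theta\to\F_{\1}\theta\qquad\text{for }\theta=\pm\F_a\f.
\end{equation}
\item $\mathbf{S4sb}_{K\forall}$ adds to $\mathbf{S4sb}_K$ the rule $\f/\A\f$ and the axioms
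\begin{gather}
\A\f\to\f,\quad\ \A\f\to\A\A\f,\quad\ \f\to\A\neg\A\neg\f,\quad\ \A\f\land\A\ff\to\A(\f\land\ff),\label{ax:S5}\\
\A\f\to\Box\f\land\F_{\1}\f.\label{ax:ABox}
\end{gather}
\item $\mathbf{S4sub}_{K\forall}$ adds to $\mathbf{S4sb}_{K\forall}$ the axioms
\begin{equation}\label{ax:uA}
\theta\to\A\theta\qquad\text{for }\theta=\pm\F_a\f.
\end{equation}
\end{itemize}
The first three logics are in the language $\mathfrak{L}_K$, and the last two are in $\mathfrak{L}_{K\forall}$. The \emph{class} of $\mathbf{S4}_K$ consists of all $K$-seats, that of the two $\mathbf{sb}$-logics of the strong bounded ones, and that of the two $\mathbf{sub}$-logics of the strong uniform bounded ones.
\end{definition}

These are the systems of \cite{MajerEtAl2026}, with monotonicity of $\A$ added. For the rest of the section, fix one of them, $\Lg$, and let $\Cl$ be its class. We write $\vdash\f$ if $\f$ is a theorem of $\Lg$, and $\Delta\vdash_{\Lg}\f$ if $\vdash\bigwedge\Delta_0\to\f$ for some finite $\Delta_0\subseteq\Delta$.

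The rows of Table~\ref{tab} can all be treated at once. In each row, the condition is obtained from the axiom by reading $\F_c\chi$ as `$W_\chi\in\evid_c$', according to the dictionary
\begin{equation}\label{eq:dict}
\begin{array}{c|cccccc}
\chi & \f & \ff & \Box\f\lor\Box\ff & \f\land\ff & \top & \bot\\ \hline
W_\chi & U & V & U\cup V & U\cap V & X & \varnothing
\end{array}
\end{equation}

\begin{lemma}[Soundness]\label{lem:sound}
If $\Delta\vdash_{\Lg}\f$, then $\Delta\models_{\Cl}\f$.
\end{lemma}
\begin{proof}
Consider a model over a seat in $\Cl$. All the rules preserve truth at all states. The $\mathbf{S4}$ axioms and \eqref{ax:S5} are the familiar laws of interior and of the global modality, and \eqref{ax:FBox} holds by \eqref{eq:int}. For $U=\Int\sem{\f}$ and $V=\Int\sem{\ff}$, we have $W_\chi=\Int\sem{\chi}$ throughout \eqref{eq:dict}. By \eqref{eq:int}, each condition in Table~\ref{tab} therefore implies its axiom.

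If the seat is $\1$-bounded and $\sem{\theta}=X$, then $\Box\theta$, $\F_{\1}\theta$ and $\A\theta$ hold everywhere. This gives \eqref{ax:ABox}. It also gives \eqref{ax:u} and \eqref{ax:uA}, as $\sem{\pm\F_a\f}$ is $\varnothing$ or $X$ in a uniform model.
\end{proof}

We turn to completeness, starting with the notion motivated in Section~\ref{sec:motivation}.

\begin{definition}[Stability]
A formula $\theta$ is \emph{stable} if, for all $\M$ and $\f$, the logic proves
\begin{equation}\label{eq:stable}
\theta\land\M\f\to\M(\theta\land\f).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stable}
In the $\mathbf{sub}$-logics, all formulas $\pm\F_a\ff$ are stable. In the logics with $\A$, all formulas $\pm\A\ff$ are stable.
\end{lemma}
\begin{proof}
By $\mathbf{S4}$, (R3) and, if $\A$ is present, \eqref{ax:S5}, we have the theorems
\[\Box\theta\land\Box\f\to\Box(\theta\land\f),\qquad\F_{\1}\theta\land\F_b\f\to\F_b(\theta\land\f),\qquad\A\theta\land\A\f\to\A(\theta\land\f).\]
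So for $\mathbf{S4sub}_K$ the claim follows from \eqref{ax:u}. For the logics with $\A$, it suffices by \eqref{ax:ABox} to have $\vdash\theta\to\A\theta$. This is an axiom in each of the required cases except $\theta=\neg\A\ff$, where the usual $\mathbf{S5}$ derivation applies. Namely, $\A\ff\to\A\A\ff$ and monotonicity give $\vdash\neg\theta\to\A\neg\theta$, hence $\vdash\A\neg\A\neg\theta\to\A\theta$ by contraposition and monotonicity, and $\theta\to\A\neg\A\neg\theta$ is an axiom.
\end{proof}

From now on, a \emph{theory} is a maximal $\Lg$-consistent set of formulas. Every consistent set extends to a theory (Lindenbaum's lemma). By Zorn's lemma, this holds for languages of any cardinality.

\begin{definition}[Canonical model]\label{def:can}
For a theory $\Lambda$, the structure $\Can$ has the following components.
\begin{itemize}
\item $X$ is the set of theories that contain every stable member of $\Lambda$. We write $|\f|=\{\Gamma\in X\mid\f\in\Gamma\}$.
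\item $\topo$ is the topology on $X$ with the sets $|\Box\f|$ as a basis.
\item $\evid_a(\Gamma)=\{U\in\topo\mid|\f|\subseteq U\text{ for some }\F_a\f\in\Gamma\}$.
\item $\val(p)=|p|$.
\end{itemize}
\end{definition}

The sets $|\Box\f|$ do form a basis, since $|\Box\top|=X$ and $|\Box\f|\cap|\Box\ff|=|\Box(\f\land\ff)|$. Clearly $\Lambda\in X$. Moreover, as $\Lambda$ contains one of $\theta$ and $\neg\theta$,
\begin{equation}\label{eq:const}
\text{if $\theta$ and $\neg\theta$ are both stable, then $|\theta|$ is $\varnothing$ or $X$.}
\end{equation}

\begin{lemma}\label{lem:seat}
$\Can$ is a model over a seat in $\Cl$.
\end{lemma}
\begin{proof}
Each $\evid_a(\Gamma)$ is closed under open supersets by definition. Take a row of Table~\ref{tab} whose axiom belongs to $\Lg$, and suppose that the premises of its condition, if any, hold at $\Gamma$. Choose formulas witnessing these premises, $\f$ with $|\f|\subseteq U$ and $\ff$ with $|\ff|\subseteq V$. Then $\Gamma$ contains the antecedent of the axiom, and so each formula $\F_c\chi$ of its consequent. Inspection of \eqref{eq:dict} gives $|\chi|\subseteq W_\chi$, where for the disjunction we use $|\Box\f|\subseteq|\f|$ and $|\Box\ff|\subseteq|\ff|$. Thus $W_\chi\in\evid_c(\Gamma)$, as the condition demands.

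In the $\mathbf{sub}$-logics, all $\Gamma\in X$ contain the same formulas $\F_a\f$, by Lemma~\ref{lem:stable} and \eqref{eq:const}. Hence the seat is uniform.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
If $|\f|\subseteq|\ff|$, then $|\M\f|\subseteq|\M\ff|$.
\end{lemma}
\begin{proof}
No theory contains $\f$, $\neg\ff$ and all stable members of $\Lambda$. By Lindenbaum's lemma, there are stable $\theta_1,\dots,\theta_n\in\Lambda$, with $n\geq0$, such that $\vdash\chi\to\ff$ for $\chi=\theta_n\land(\dots\land(\theta_1\land\f))$. Any $\Gamma\in|\M\f|$ contains all the $\theta_i$, so $n$ applications of \eqref{eq:stable} give $\M\chi\in\Gamma$. By the monotonicity rule, $\M\ff\in\Gamma$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
Every formula $\chi$ satisfies $\sem{\chi}=|\chi|$ in $\Can$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. Variables and Boolean connectives are immediate. For the modalities, assume that $\sem{\f}=|\f|$.

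\emph{Case} $\chi=\Box\f$: The set $|\Box\f|$ is open and included in $|\f|$. If a basic open set $|\Box\ff|$ is included in $|\f|$, then $|\Box\ff|\subseteq|\Box\Box\ff|\subseteq|\Box\f|$ by $\mathbf{S4}$ and Lemma~\ref{lem:mono}. Hence $\Int|\f|=|\Box\f|$.

\emph{Case} $\chi=\F_a\f$: If $\Gamma\in|\F_a\f|$, then $\F_a\Box\f\in\Gamma$ by \eqref{ax:FBox}, so the open set $|\Box\f|\subseteq|\f|$ belongs to $\evid_a(\Gamma)$. Thus $\Gamma\in\sem{\F_a\f}$. Conversely, if $\Gamma\in\sem{\F_a\f}$, then $|\ff|\subseteq|\f|$ for some $\F_a\ff\in\Gamma$, and so $\Gamma\in|\F_a\f|$ by Lemma~\ref{lem:mono}.

\emph{Case} $\chi=\A\f$: If $|\f|=X=|\top|$, then $X=|\A\top|\subseteq|\A\f|$ by Lemma~\ref{lem:mono}. Otherwise $|\A\f|\subseteq|\f|\neq X$, so $|\A\f|=\varnothing$ by Lemma~\ref{lem:stable} and \eqref{eq:const}.
\end{proof}

\begin{theorem}[Strong completeness]\label{thm:main}
Let $K$ be any semiring, let $\Lg$ be one of $\mathbf{S4}_K$, $\mathbf{S4sb}_K$, $\mathbf{S4sub}_K$, $\mathbf{S4sb}_{K\forall}$ and $\mathbf{S4sub}_{K\forall}$ (the last two with the monotonicity rule for $\A$), and let $\Cl$ be its class. For every set $\Delta\cup\{\f\}$ of formulas in the language of $\Lg$,
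\[\Delta\vdash_{\Lg}\f\quad\text{if and only if}\quad\Delta\models_{\Cl}\f.\]
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. If $\Delta\nvdash_{\Lg}\f$, extend $\Delta\cup\{\neg\f\}$ to a theory $\Lambda$. By Lemmas~\ref{lem:seat} and~\ref{lem:truth}, $\Can$ is a model over a seat in $\Cl$ whose state $\Lambda$ satisfies $\Delta$ and refutes $\f$.
\end{proof}

\section{The global modality and further classes of seats}\label{sec:global}

In this section, we justify our correction of the two systems with $\A$ and record a by-product of the proof. Theorem~\ref{thm:main} does not depend on either.

The postulates for $\A$ in \cite[Section~5]{MajerEtAl2026} are \eqref{ax:S5}, \eqref{ax:ABox}, the rule $\f/\A\f$ and, in the uniform case, \eqref{ax:uA}. The appendix of that paper also appeals to monotonicity of $\A$, so the systems of Definition~\ref{def:logics} are evidently the intended ones. The rule does not follow from the listed postulates.

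\begin{proposition}\label{prop:mono}
If the monotonicity rule for $\A$ is deleted from $\mathbf{S4sb}_{K\forall}$ or $\mathbf{S4sub}_{K\forall}$, then the valid formula $\A(p\land p)\to\A p$ is not provable.
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app}.
\end{proof}

In our completeness argument, $\1$-boundedness has no special role. It is needed for the soundness of \eqref{ax:u} and \eqref{ax:ABox}, and these axioms serve only to derive stability. By postulating stability itself, we can drop this assumption.

Let $P$ be any set of properties among \emph{strong}, \emph{$\1$-bounded}, \emph{$\0$-bounded} and \emph{uniform}. Let $\Lg_P$ extend $\mathbf{S4}_K$ by those of (R5)--(R7) that correspond to members of $P$ and, if $P$ contains uniformity, by \eqref{eq:stable} for all $\theta=\pm\F_a\ff$. Let $\Lg_{P\forall}$ be the same system in the language $\mathfrak{L}_{K\forall}$, together with $\A\top$, $\A\f\to\f$, monotonicity of $\A$, and \eqref{eq:stable} for all $\theta=\pm\A\ff$.

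\begin{corollary}\label{cor:all}
For every semiring $K$ and every $P$, the logics $\Lg_P$ and $\Lg_{P\forall}$ are sound and strongly complete for the class of $K$-seats that have all the properties in $P$.
\end{corollary}
\begin{proof}
Formula \eqref{eq:stable} holds everywhere in a model in which $\sem{\theta}$ is $\varnothing$ or $X$. The other postulates are sound as in Lemma~\ref{lem:sound}. For completeness, the required instances of Lemma~\ref{lem:stable} now hold by definition. Beyond these, Lemmas~\ref{lem:seat}--\ref{lem:truth} use only $\mathbf{S4}_K$, the chosen rows of Table~\ref{tab}, monotonicity, $\A\top$ and $\A\f\to\f$. So the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Related Work}\label{sec:related}

Completeness theorems are known for a range of evidence logics; see \cite{vanBenthemEtAl2014,BaltagOcchipinti2017,BalbianiEtAl2019,BaltagEtAl2022,Sedlar2026} for example. The closest work is that of Majer et al.\ \cite{MajerEtAl2026}, to whom seats, the five logics and the statement of Theorem~\ref{thm:main} for countable $K$ are due. Theirs is the only earlier proof known to us. Ours departs from it in two ways.

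(i) They use three constructions. The first has all theories as states. The second keeps the theories that agree with $\Lambda$ on the formulas $\F_a\f$. The third keeps those that contain $\f$ whenever $\A\f\in\Lambda$. Each has its own truth lemma, and each of the last two has its own monotonicity lemma. Stability replaces the three by Definition~\ref{def:can}, and the derivations that distinguish the uniform and global logics are confined to Lemma~\ref{lem:stable}. The deductive steps in Lemmas~\ref{lem:stable} and~\ref{lem:mono} are adapted from their two monotonicity lemmas.

(ii) Their second and third models are subspaces of a larger canonical model. The annotation of an open set $V$ of the subspace is the union of the annotations of all ambient open sets whose trace lies in $V$. A further lemma, proved with a finite subcover, computes the resulting evidence sets, and the seat conditions are checked again for the subspace. We define the evidence sets directly on the final set of states, so none of these steps occurs.

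The other ingredients are standard. The basis $\{|\Box\f|\}$ is that of the canonical topological model of Aiello et al.\ \cite{AielloEtAl2003}. Our families $\evid_a(\Gamma)$ are the open members of the smallest supplemented canonical neighbourhoods of monotone modal logic \cite{Chellas1980,Hansen2003}. Restricting attention to theories that agree on global formulas is the usual treatment of $\A$ \cite{BlackburnEtAl2001}. Baltag and Occhipinti Liberman \cite{BaltagOcchipinti2017} build a canonical evidence model directly on such theories, and Sedl\'ar \cite{Sedlar2026} uses the subspace version in an intuitionistic setting.

Finally, formula \eqref{eq:stable} is modelled on the \emph{pullout} axiom $[E]\f\land[A]\ff\leftrightarrow[E](\f\land[A]\ff)$ of van Benthem et al.\ \cite{vanBenthemEtAl2014}. We turn one direction of that axiom into a property of arbitrary formulas and use this property to select the states. This makes sense whether or not the language has a global modality.

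\section{Conclusion}\label{sec:conclusion}

We have proved strong completeness of the five seat-based logics, with monotonicity of $\A$ included, by a single canonical construction. The same argument axiomatises every combination of strength, the two kinds of boundedness and uniformity, with or without the global modality.

The conditions in Table~\ref{tab} each involve finitely many resources, and this is why they pass so easily to the canonical model. The \emph{cost seats} of \cite{MajerEtAl2026} are defined by closure under a possibly infinite join and are not covered by our proof. It would be interesting to know for which semirings the construction can be adapted to them.

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:mono}}\label{app}

It suffices to treat the stronger system, $\mathbf{S4sub}_{K\forall}$ without monotonicity of $\A$. We make $\A$ sensitive to syntax, in the manner of awareness logic \cite{FaginHalpern1988}. Define $v\colon\mathfrak{L}_{K\forall}\to\{0,1\}$ by $v(q)=1$ for all $q\in\Prop$, the Boolean clauses, and
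\[
v(\Box\f)=v(\f),\qquad v(\F_a\f)=1,\qquad
v(\A\f)=\begin{cases}0&\text{if }\f\in\Prop,\\ v(\f)&\text{otherwise.}\end{cases}
\]
We show by induction on derivations that every theorem has value $1$.

This is clear for the $\mathbf{S4}$ axioms, for (R1)--(R7) and for \eqref{ax:FBox}. Since $v(\A\f)\leq v(\f)$, it holds for $\A\f\to\f$ and \eqref{ax:ABox}. In the consequents of the remaining axioms of \eqref{ax:S5} and \eqref{ax:uA}, the outermost $\A$ is applied to a formula that is not a variable. These consequents therefore have the values $v(\A\f)$, $v(\neg\A\neg\f)=v(\f)$, $v(\f\land\ff)$ and $v(\theta)$, respectively. Each of these is at least the value of the antecedent.

Modus ponens and the rules for $\Box$ and $\F_a$ preserve the value $1$. So does the rule $\f/\A\f$, provided that no variable is a theorem. The latter follows from Lemma~\ref{lem:sound}: a one-point space with $\evid_a(x)=\topo$ for all $a$ is a strong uniform bounded seat, and any variable can be made false on it.

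Finally, $v(\A(p\land p))=1$ and $v(\A p)=0$, so $\A(p\land p)\to\A p$ is not a theorem. \qed

\end{document}
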